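\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\slcs}{{\tt SLCS}}
\newcommand{\slcsE}{{\tt SLCS}$_{\eta}$}
\newcommand{\slcsG}{{\tt SLCS}$_{\gamma}$}
\newcommand{\plm}{$\pm$}
\newcommand{\ap}{\mathtt{PL}}
\newcommand{\map}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\body}{\operatorname{body}}
\newcommand{\eqE}{\equiv_{\eta}}
\newcommand{\wsibis}{\approx_{\triangle}}
\newcommand{\wplmbis}{\approx_{\pm}}
\newcommand{\closedefi}{\hfill$\bullet$}

\begin{document}
\title{A Short Proof of the Hennessy-Milner Property for Weak Simplicial
Bisimilarity on Polyhedral Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Weak Simplicial Bisimilarity}
\institute{}
\maketitle

\begin{abstract}
In the setting of polyhedral models over finite simplicial complexes,
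Bezhanishvili et al.\ proved that two points are weakly simplicial bisimilar
iff they satisfy the same formulas of the spatial logic \slcsE, iff their
cells do so, iff their cells are weakly \plm-bisimilar. We give a short,
self-contained proof of this theorem, including the Hennessy-Milner property
for all finite poset models and the preservation of truth from points to
cells. We observe that both notions of bisimulation, and the passage between
points and cells, are governed by one inclusion between sets, known from the
theory of monotone modalities. One induction on formulas and one on paths then
suffice. No auxiliary logic and no normal form for paths are needed. The
Hennessy-Milner property for polyhedral models is obtained without using
posets, and it extends to every topological model that is partitioned into
finitely many path-connected sets on which the proposition letters are
constant.
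\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

A bisimilarity has the \emph{Hennessy-Milner property} (HMP) for a logic if it
relates exactly those points that no formula tells apart~\cite{HM85}. In
spatial model checking, this property justifies merging bisimilar points
before formulas are evaluated. Such reductions matter for \emph{polyhedral
models}~\cite{Be+22}, which describe continuous space by finite, but often
very large, simplicial complexes.

In~\cite{Be+24}, Bezhanishvili, Ciancia, Gabelaia, Jibladze, Latella, Massink
and de~Vink introduced \slcsE, a variant of the Spatial Logic for Closure
Spaces with a single reachability modality~$\eta$. They also introduced weak
simplicial bisimilarity $\wsibis$ on polyhedral models and weak
\plm-bisimilarity $\wplmbis$ on finite poset models. Write $\eqE$ for logical
equivalence and $\map(x)$ for the cell that contains a point~$x$. Their main
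result is that both bisimilarities have the HMP and that $\map$ preserves and
reflects truth, so that in every polyhedral model
\[
x_1\wsibis x_2 \ \Leftrightarrow\ x_1\eqE x_2 \ \Leftrightarrow\
\map(x_1)\eqE\map(x_2) \ \Leftrightarrow\ \map(x_1)\wplmbis\map(x_2).
\]

The proof in~\cite{Be+24} has three layers. Preservation of truth is obtained
by encoding \slcsE{} in the stronger logic \slcsG{} and invoking Theorem~4.4
of~\cite{Be+22}. The HMP for posets relies on conversions between three kinds
of discrete paths. The HMP for polyhedra rests on both: a topological path is
discretised, matched in the cell poset, and turned back into a topological
path. Altogether this takes about a dozen lemmas, with five inductions on
formulas and two on paths, in addition to the imported theorem. The three
kinds of paths and their conversions are retained in the journal
version~\cite{Be+26}. We know of no other proof of the HMP for these
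bisimilarities.

In this paper we treat $\eta$ as an operation on sets and consider the
relations $S$ whose images satisfy
\[
S[\eta(A,C)]\subseteq\eta(S[A],S[C])\qquad\text{for all sets } A,C .
\]
This shortens the proof in three ways. First, both kinds of bisimulation are
just the symmetric relations of this type that respect proposition letters,
and $\map$ and its converse are of this type too. One induction on formulas
therefore serves all three results. Second, when the domain of $S$ is a poset,
the inclusion need only be checked on triples of elements. This one lemma
replaces both the matching of paths inside a poset and their lifting to the
polyhedron. Third, logical equivalence satisfies the inclusion, by
monotonicity alone, as soon as finitely many sets are definable. In a
polyhedral model this finiteness comes from the convexity of the cells, so the
round trip through the poset disappears.

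The tools we use are not new. The inclusion defines the
\emph{$\Lambda$-simulations} of Gor\'in and Schr\"oder~\cite[Def.~11]{GS13},
here for one binary modality, and Lemma~\ref{lem:inv} repeats the argument of
their Theorem~16. Their notion generalises the forth condition of Pauly's
monotone bisimulations (see~\cite{HK04}). Lemma~\ref{lem:hm} is the classical
argument by characteristic formulas, which~\cite{Be+24} applies to posets;
see~\cite{HKP09} for Hennessy-Milner theorems on neighbourhood models. The
modality $\gamma$ is viewed as an operation on sets in~\cite{DPL26}, and
Gagarin and Fern\'andez-Duque~\cite{GF26} give it a monotone
neighbourhood-like semantics with truth-preserving path-morphisms. Straight
segments and the connectedness of intervals, on which Lemma~\ref{lem:map}
rests, are used in~\cite{Be+24} and in the proof of truth preservation for
$\gamma$ by Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and
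Gabelaia~\cite[Lemmas~3.6 and~3.9]{LPR24}. The up-down morphisms
of~\cite{LPR24} are also defined by a condition on triples. Our contribution
is the three observations above and the proof that results from them. Apart
from elementary facts about topology and simplicial complexes, everything we
use is proved below.

Sect.~\ref{sec:back} fixes notation. Sect.~\ref{sec:logic} treats the logic
and the map~$\map$, and Sect.~\ref{sec:bis} the two bisimilarities. The three
theorems and the corollary are numbered as in the extended version
of~\cite{Be+24}. Sect.~\ref{sec:ex} gives a model in which the HMP holds
although the passage to a poset fails. Sect.~\ref{sec:concl} concludes.

\section{Background and Notation}\label{sec:back}

For a relation $S\subseteq X\times Y$ we write $S^-$ for its converse and
$S[A]=\{y\mid S(a,y)\text{ for some }a\in A\}$ for the image of
$A\subseteq X$. We abbreviate $S[\{a\}]$ to $S[a]$ and identify functions with
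their graphs. In a poset, $w\preceq^{\pm}u$ means that $w\preceq u$ or
$u\preceq w$. We fix a non-empty, possibly infinite, set $\ap$ of proposition
letters.\footnote{If $\ap$ is empty, the theorems are trivial: there are no
formulas, and constant paths show that the total relation is a bisimulation in
either sense.}

A \emph{topological model} is a topological space $X$ with a valuation
$V:\ap\to\mathbf{2}^X$. Its \emph{paths} are the continuous maps
$\pi:[0,1]\to X$. Such a path starts at $\pi(0)$ and ends at $\pi(1)$, and its
\emph{body} is $\body(\pi)=\{\pi(r)\mid 0\le r<1\}$.

A \emph{finite poset model} is a finite poset $(W,\preceq)$ with a valuation
$V:\ap\to\mathbf{2}^W$. Its \emph{paths} are the \emph{\plm-paths}: the
sequences $(w_0,\dots,w_\ell)$ with $\ell\ge2$ in which consecutive elements
are comparable, $w_0\preceq w_1$ and $w_{\ell-1}\succeq w_\ell$. Such a path
starts at $w_0$, ends at $w_\ell$ and has body $\{w_0,\dots,w_{\ell-1}\}$.

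By a \emph{model} we mean a model of either kind. In both kinds, a path ending
at a point can be concatenated with a path starting there. The result is a
path whose body is the union of the two bodies.

A \emph{simplex} $\sigma\subseteq\mathbb{R}^m$ is the convex hull of a
non-empty set of affinely independent vertices, and its \emph{faces} are
spanned by the non-empty subsets of that set. Its \emph{cell}
$\widetilde\sigma$ consists of the points whose barycentric coordinates are
all positive. Thus cells are non-empty and convex, and $\sigma$ is the union
of the cells of its faces. A \emph{simplicial complex} $K$ is a finite set of
simplexes, closed under taking faces, any two of which are disjoint or meet in
a common face. Its cells partition the \emph{polyhedron} $|K|=\bigcup K$. They
form a poset $\widetilde K$, in which $\widetilde\tau\preceq\widetilde\sigma$
iff $\tau$ is a face of $\sigma$. The map $\map:|K|\to\widetilde K$ sends each
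point to the cell that contains it.

A \emph{polyhedral model} is a topological model $\calP=(|K|,V)$ in which each
$V(p)$ is a union of cells. Its \emph{cell poset model} $\map(\calP)$ is the
poset $\widetilde K$ with $p$ true at the cells contained in $V(p)$. We need
two standard geometric facts.

\begin{description}
\item[(G1)] \emph{If $u\succeq d$ are cells, $y\in u$ and $z\in d$, then
$(1-r)y+rz\in u$ for all $r\in[0,1)$.} Indeed, in the simplex with cell $u$,
the barycentric coordinates of $y$ are positive and those of $z$ are
non-negative.
\item[(G2)] \emph{Every $x\in|K|$ has a neighbourhood whose points $y$ all
satisfy $\map(y)\succeq\map(x)$.} Indeed, remove from $|K|$ the simplexes that
miss $x$; they are closed and finite in number. If $y$ remains and
$\map(y)=\widetilde\sigma$, then $x\in\sigma$, so $x$ lies in the cell of a
face of~$\sigma$.
\end{description}

\section{\slcsE{} on Polyhedral and Poset Models}\label{sec:logic}

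In this section we state the two interpretations of \slcsE{}
from~\cite{Be+24} in a common form and show that they agree along~$\map$.

\begin{definition}[\slcsE]\label{def:logic}
For sets $A,C$ of points of a model, $\eta(A,C)$ is the set of starting points
of the paths that have their body in $A$ and end in $C$. The formulas of
\slcsE{} are given by
\[
\Phi ::= p \mid \neg\Phi \mid \Phi_1\land\Phi_2 \mid \eta(\Phi_1,\Phi_2)
\qquad(p\in\ap).
\]
The set $\sem{\Phi}$ of points satisfying $\Phi$ is defined by $\sem{p}=V(p)$,
by complement and intersection for $\neg$ and $\land$, and by
$\sem{\eta(\Phi_1,\Phi_2)}=\eta(\sem{\Phi_1},\sem{\Phi_2})$. Sets of the form
$\sem{\Phi}$ are \emph{definable}. We write $x_1\eqE x_2$ if $x_1$ and $x_2$
satisfy the same formulas.\closedefi
\end{definition}

The operation $\eta$ is monotone in both arguments, which we use freely.
Concatenation of paths gives
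\begin{equation}\label{eq:concat}
\eta(A,\eta(A,C))\subseteq\eta(A,C).
\end{equation}
A \emph{step} in a finite poset model is a triple $(w,u,d)$ with
$w\preceq^{\pm}u\succeq d$. Since $(w,w,u,d)$ is then a \plm-path, every step
satisfies
\begin{equation}\label{eq:step}
w\in\eta(\{w,u\},\{d\}).
\end{equation}

\begin{definition}[Simulation]\label{def:sim}
A relation $S\subseteq X\times Y$ between the points of two models, possibly
of different kinds, is a \emph{simulation} if
\[
S[\eta(A,C)]\subseteq\eta(S[A],S[C])\qquad\text{for all }A,C\subseteq X.
\]
A relation \emph{respects letters} if related points satisfy the same
proposition letters.\closedefi
\end{definition}

The following lemma contains our only induction on formulas.

\begin{lemma}\label{lem:inv}
If $S$ respects letters and both $S$ and $S^-$ are simulations, then points
related by $S$ satisfy the same formulas.
\end{lemma}

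\begin{proof}
The cases of letters, negation and conjunction are immediate. If the claim
holds for $\Phi_1$ and $\Phi_2$, then $S[\sem{\Phi_i}]\subseteq\sem{\Phi_i}$
for $i=1,2$, each truth set being taken in the appropriate model. Hence
\[
S[\eta(\sem{\Phi_1},\sem{\Phi_2})]
\subseteq\eta(S[\sem{\Phi_1}],S[\sem{\Phi_2}])
\subseteq\eta(\sem{\Phi_1},\sem{\Phi_2}).
\]
The same holds for $S^-$, which proves the claim for
$\eta(\Phi_1,\Phi_2)$.\qed
\end{proof}

The next lemma contains our only induction on paths. It will be applied twice,
with a polyhedron and with a poset as the target of~$S$.

\begin{lemma}\label{lem:steps}
A relation $S$ from a finite poset model to any model is a simulation iff
\begin{equation}\label{eq:local}
S[w]\subseteq\eta(S[\{w,u\}],S[d])\qquad\text{for every step }(w,u,d).
\end{equation}
\end{lemma}

\begin{proof}
A simulation satisfies (\ref{eq:local}) because of (\ref{eq:step}).
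Conversely, assume (\ref{eq:local}), let $(w_0,\dots,w_\ell)$ be a \plm-path
with body in $A$ and $w_\ell\in C$, and put $Z=\eta(S[A],S[C])$. We show that
$S[w_i]\subseteq Z$ for $i=\ell-1,\dots,0$; the case $i=0$ is what is
required. For $i=\ell-1$, apply (\ref{eq:local}) to the step
$(w_{\ell-1},w_{\ell-1},w_\ell)$. For $i<\ell-1$ we have $w_i,w_{i+1}\in A$,
so the step $(w_i,w_{i+1},w_{i+1})$, the induction hypothesis and
(\ref{eq:concat}) give
$S[w_i]\subseteq\eta(S[A],S[w_{i+1}])\subseteq\eta(S[A],Z)\subseteq Z$.\qed
\end{proof}

We now bring in the geometry.

\begin{lemma}\label{lem:map}
For a polyhedral model $\calP$, both $\map$ and $\map^-$ are simulations
between $\calP$ and $\map(\calP)$.
\end{lemma}

\begin{proof}
For $\map^-$ we check (\ref{eq:local}). Reading cells as subsets of $|K|$, it
says that $w\subseteq\eta(w\cup u,d)$ for every step $(w,u,d)$. Given
$x\in w$, pick $y\in u$ and $z\in d$. By (G1), the segment from $x$ to $y$
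lies in $w\cup u$, and the segment from $y$ to $z$ has its body in $u$. Their
concatenation is the required path.

For $\map$, let $\pi$ be a path in $|K|$ with body in $A$ and $\pi(1)\in C$.
Put $c=\map\circ\pi$ and $Z=\eta(\map[A],\map[C])$. We must show that
$c(0)\in Z$. If $w,u\in\map[A]$ are comparable and $u\in Z$, then
$w\in\eta(\map[A],Z)\subseteq Z$, by (\ref{eq:step}) for the step $(w,u,u)$
and by (\ref{eq:concat}). So two comparable elements of $\map[A]$ are both in
$Z$ or both outside it. By (G2) and the continuity of $\pi$, for each
$r\in[0,1]$ we have $c(s)\succeq c(r)$ for all $s$ near $r$. The truth value
of ``$c(r)\in Z$'' is therefore locally constant on the interval $[0,1)$, and
hence constant on it. For $s<1$ near $1$, the triple $(c(s),c(s),c(1))$ is a
step, so $c(s)\in Z$ by (\ref{eq:step}). Thus $c(0)\in Z$.\qed
\end{proof}

The map $\map$ respects letters by the definition of $\map(\calP)$. So
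Lemmas~\ref{lem:inv} and~\ref{lem:map} yield:

\begin{theorem}\label{thm:truth}
Let $\calP=(|K|,V)$ be a polyhedral model. A point $x\in|K|$ satisfies an
\slcsE{} formula in $\calP$ iff $\map(x)$ satisfies it in $\map(\calP)$.\qed
\end{theorem}

\section{Weak Simplicial Bisimilarity}\label{sec:bis}

In this section we recall the two bisimilarities of~\cite{Be+24} and prove the
HMP for both. The first was defined there for polyhedral models, but its
definition makes sense in any topological model.

\begin{definition}[Weak Simplicial Bisimulation]\label{def:ws}
A \emph{weak simplicial bisimulation} on a topological model is a symmetric
relation $B$ that respects letters and has the following property. If
$B(x_1,x_2)$ and $\pi_1$ is a path from $x_1$, then some path $\pi_2$ from
$x_2$ satisfies $B(\pi_1(1),\pi_2(1))$ and is such that each $r_2\in[0,1)$
admits an $r_1\in[0,1)$ with $B(\pi_1(r_1),\pi_2(r_2))$. The union of all such
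relations is denoted by $\wsibis$.\closedefi
\end{definition}

\begin{definition}[Weak \plm-bisimulation]\label{def:wpm}
A \emph{weak \plm-bisimulation} on a finite poset model is a symmetric
relation $B$ that respects letters and has the following property. If $B(w,v)$
and $(w,u,d)$ is a step, then some \plm-path $(v_0,\dots,v_\ell)$ from $v$
satisfies $B(d,v_\ell)$ and, for each $j<\ell$, $B(w,v_j)$ or $B(u,v_j)$. The
union of all such relations is denoted by $\wplmbis$.\closedefi
\end{definition}

These two definitions express the same condition.

\begin{lemma}\label{lem:same}
The weak simplicial bisimulations on a topological model, and the weak
\plm-bisimulations on a finite poset model, are exactly the symmetric
simulations on that model that respect letters.
\end{lemma}

\begin{proof}
The property in Definition~\ref{def:ws} says that
\[
B[\pi(0)]\subseteq\eta(B[\body(\pi)],B[\pi(1)])
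\qquad\text{for every path }\pi .
\]
A simulation satisfies this because $\pi(0)\in\eta(\body(\pi),\{\pi(1)\})$.
Conversely, if $\body(\pi)\subseteq A$ and $\pi(1)\in C$, the right-hand side
is contained in $\eta(B[A],B[C])$, so the property makes $B$ a simulation. The
property in Definition~\ref{def:wpm} is (\ref{eq:local}) for $S=B$, so the
poset case is Lemma~\ref{lem:steps}.\qed
\end{proof}

It remains to identify the largest such relation.

\begin{lemma}\label{lem:hm}
On a model with finitely many definable sets, $\eqE$ is the largest symmetric
simulation that respects letters.
\end{lemma}

\begin{proof}
The relation $\eqE$ is symmetric and respects letters, and by
Lemma~\ref{lem:inv} it contains every symmetric simulation that respects
letters. The definable sets form a finite Boolean algebra whose atoms are the
$\eqE$-classes. Hence the image $\overline A$ of any set $A$ under $\eqE$ is
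the least definable set containing $A$. The set
$\eta(\overline A,\overline C)$ is definable and contains $\eta(A,C)$, so it
contains $\overline{\eta(A,C)}$. That is, $\eqE$ is a simulation.\qed
\end{proof}

By Lemmas~\ref{lem:same} and~\ref{lem:hm}, the HMP holds in every model with
finitely many definable sets. For polyhedral models, finiteness can be read
off Theorem~\ref{thm:truth}. The direct argument below avoids posets and
proves more.

\begin{theorem}\label{thm:poly}
In every polyhedral model, $x_1\wsibis x_2$ iff $x_1\eqE x_2$. The same holds
in every topological model that has a finite partition into path-connected
blocks such that each $V(p)$ is a union of blocks.
\end{theorem}

\begin{proof}
The cells of a polyhedral model form such a partition, since they are convex.
Lying in the same block is a weak simplicial bisimulation: match a path
$\pi_1$ from $x_1$ by going from $x_2$ to $x_1$ inside their block and then
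following $\pi_1$. The added points are related to $\pi_1(0)$, and the others
to themselves. By Lemmas~\ref{lem:same} and~\ref{lem:inv}, every definable set
is therefore a union of blocks. So there are finitely many definable sets, and
Lemmas~\ref{lem:same} and~\ref{lem:hm} apply.\qed
\end{proof}

A finite poset has finitely many subsets, so Lemmas~\ref{lem:same}
and~\ref{lem:hm} apply to it at once, whether or not it is a cell poset:

\begin{theorem}\label{thm:poset}
In every finite poset model, $w_1\wplmbis w_2$ iff $w_1\eqE w_2$.\qed
\end{theorem}

Theorems~\ref{thm:poly}, \ref{thm:truth} and~\ref{thm:poset}, in this order,
give the three equivalences of the main result.

\begin{corollary}\label{cor:main}
For every polyhedral model $\calP=(|K|,V)$ and all $x_1,x_2\in|K|$,
\[
x_1\wsibis x_2 \ \Leftrightarrow\ x_1\eqE x_2 \ \Leftrightarrow\
\map(x_1)\eqE\map(x_2) \ \Leftrightarrow\ \map(x_1)\wplmbis\map(x_2),
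\]
where the first two relations are taken in $\calP$ and the last two in
$\map(\calP)$.\qed
\end{corollary}

\section{A Non-polyhedral Example}\label{sec:ex}

The proof of Theorem~\ref{thm:poly} also works where the poset of blocks
misrepresents the space. Consider the closed topologist's sine curve, whose
two path components are
\[
w=\{0\}\times[-1,1]\qquad\text{and}\qquad u=\{(t,\sin(1/t))\mid 0<t\le1\},
\]
with a single letter $p$ and $V(p)=w$. Theorem~\ref{thm:poly} applies to the
partition $\{w,u\}$. Order the blocks as one orders cells, placing one below
another if it lies in the closure of the other. Then $w\prec u$, and the
\plm-path $(u,u,w)$ shows that $u$ satisfies $\eta(\neg p,p)$ in this poset.
No point of the space satisfies that formula, because no topological path
leads from $u$ to $w$. Thus the HMP holds here, while the analogue of
Theorem~\ref{thm:truth}, through which it is derived in~\cite{Be+24}, is
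false.

\section{Conclusions}\label{sec:concl}

We have reproved the results of~\cite{Be+24} that relate \slcsE, weak
simplicial bisimilarity on polyhedral models and weak \plm-bisimilarity on
finite poset models, using five short lemmas about one inclusion. The proof
also separates the roles of the hypotheses. The HMP for polyhedral models
needs only finitely many path-connected cells on which the letters are
constant. The face relation enters only when a polyhedron is compared with its
cell poset, and then only through (G1) and~(G2).

\begin{thebibliography}{10}

\bibitem{LPR24}
Bezhanishvili, N., Bussi, L., Ciancia, V., Fern\'andez-Duque, D., Gabelaia,
D.: Logics of polyhedral reachability. In: Advances in Modal Logic (AiML
2024), pp. 187--204. College Publications (2024). arXiv:2406.16056

\bibitem{DPL26}
Bezhanishvili, N., Bussi, L., Ciancia, V., Fern\'andez-Duque, D., Gabelaia,
D.: Dynamic polyhedral logic (2026). arXiv:2608.25691

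\bibitem{Be+26}
Bezhanishvili, N., Bussi, L., Ciancia, V., Gabelaia, D., Jibladze, M.,
Latella, D., Massink, M., de~Vink, E.P.: Weak simplicial bisimilarity and
minimisation for polyhedral model checking. Log. Methods Comput. Sci.
\textbf{22}(1), 6:1--6:49 (2026). arXiv:2411.11428

\bibitem{Be+22}
Bezhanishvili, N., Ciancia, V., Gabelaia, D., Grilletti, G., Latella, D.,
Massink, M.: Geometric model checking of continuous space. Log. Methods
Comput. Sci. \textbf{18}(4), 7:1--7:38 (2022)

\bibitem{Be+24}
Bezhanishvili, N., Ciancia, V., Gabelaia, D., Jibladze, M., Latella, D.,
Massink, M., de~Vink, E.P.: Weak simplicial bisimilarity for polyhedral models
and \slcsE. In: FORTE 2024. LNCS, Springer (2024). Extended version:
arXiv:2404.06131

\bibitem{GF26}
Gagarin, A., Fern\'andez-Duque, D.: Topological logics of path-reachability
(2026). arXiv:2606.31874

\bibitem{GS13}
Gor\'in, D., Schr\"oder, L.: Simulations and bisimulations for coalgebraic
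modal logics (2013). arXiv:1303.2467

\bibitem{HK04}
Hansen, H.H., Kupke, C.: A coalgebraic perspective on monotone modal logic.
In: CMCS 2004. Electron. Notes Theor. Comput. Sci., vol.~106, pp. 121--143
(2004)

\bibitem{HKP09}
Hansen, H.H., Kupke, C., Pacuit, E.: Neighbourhood structures: bisimilarity
and basic model theory. Log. Methods Comput. Sci. \textbf{5}(2) (2009).
arXiv:0901.4430

\bibitem{HM85}
Hennessy, M., Milner, R.: Algebraic laws for nondeterminism and concurrency.
J. ACM \textbf{32}(1), 137--161 (1985)

\end{thebibliography}
\end{document}
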